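\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The lemon spectrum of a noisy local quantum echo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To connect random Lindblad operators with chaotic many-body dynamics, we study a random brickwork circuit on $n$ qubits that is run forward and then backward. The qubits undergo weak amplitude damping, dephasing and detuning, at independent random rates. We prove that the rescaled eigenvalue distribution of the resulting channel converges to that of the matrix model for random Lindblad operators, with one extra Hermitian term whose weight we compute. We assume that the number of noisy steps exceeds a fixed power of $n$, that the total noise is bounded, and that the dephasing strength is at least $e^{-O(n)}$. If damping dominates and the number of layers between noisy steps grows, the limit is exactly the lemon law. The channel is a non-normal matrix of order $4^n$ that may depend on only polynomially many random numbers. We control its characteristic polynomial by continuing the dephasing rates to imaginary values.
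\end{abstract}

\maketitle

\noindent\textit{Introduction.} A chaotic quantum system is expected to share its spectral properties with a suitable random matrix. For Markovian open systems, a reference ensemble was introduced by Denisov, Laptyeva, Tarnowski, Chru\'sci\'nski and \.Zyczkowski \cite{DLTCZ}. They sampled the Kossakowski matrix of an $N$-level Lindblad operator at random and found that, in the purely dissipative case, the rescaled eigenvalues fill a lemon-shaped domain. They explained this shape with a Gaussian matrix model. The first open problem they listed was to link their typical generator to physical models with chaotic dynamics.

Much has since been learned about the ensembles. Spectral gaps and steady states were studied in Refs.~\cite{Can}, the density inside the lemon in Ref.~\cite{Tarn}, and the boundary in the presence of a Hamiltonian in Ref.~\cite{Beyond}; see Ref.~\cite{Review} for a review. The link to physical models is less clear. A random Lindblad operator has about $N^4$ independent parameters and global jump operators, whereas physical noise acts on a few qubits at a time. A lemon-like support was seen numerically in a dissipative Sachdev--Ye--Kitaev model \cite{SYK}, but few-body jump operators generally split the spectrum into clusters \cite{WPL}.

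Two works on noisy circuits are closest to ours. Moske \textit{et al.}\ \cite{Moske} used the lemon to predict the spectrum of the map that undoes \emph{global} random Lindblad noise. For few-qubit noise they found that traces of locality survive in the circuits they studied. Dalzell, Hunter-Jones and Brand\~ao \cite{DHB} proved that random circuits turn weak local unital noise into white noise, at the level of output distributions. Neither work gives a limit law for the eigenvalues under local noise.

There is a mathematical obstacle to such a law. The eigenvalues of a non-normal matrix are not controlled by its moments, because a few very small singular values can move all of them. The usual remedies \cite{TV,Sniady}, including recent ones for polynomials in random matrices \cite{Han,CKMYZ}, use at least as many independent random variables as the order of the matrix. A circuit of polynomial size supplies only $\mathrm{polylog}\,N$ of them.

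In this Letter we derive the lemon from two-qubit gates and single-qubit noise. The model is the Loschmidt echo, or mirror circuit, of the kind used to benchmark quantum processors \cite{Proctor}. To our knowledge, this is the first proof that the spectral law of Ref.~\cite{DLTCZ} arises in a local many-body model. We first define the model and treat the purely dissipative case. We then explain how the matrix model emerges and state the general result. Complete proofs are in the Supplemental Material.

\medskip
\noindent\textit{Noisy echo.} Place $n$ qubits on a ring, with $n$ even, and put $N=2^n$ and $D=N^2-1$. A \emph{layer} applies independent Haar-random two-qubit gates to all even bonds or to all odd bonds, and the two kinds of layer alternate. Step $t$ of the circuit is a product $V_t$ of $d\ge1$ consecutive layers. Write $\cV_t\rho=V_t\rho V_t^\dagger$.

After each step the qubits evolve for a time $\eps$ under
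\begin{equation}\label{gen}
\cL_t=\sum_{i=1}^n\big(a_{ti}\mathcal{A}_i+\kappa\, b_{ti}\mathcal{D}_i+\alpha\,\omega_{ti}\mathcal{H}_i\big).
\end{equation}
The three terms are amplitude damping, dephasing and detuning of qubit $i$:
\begin{gather*}
\mathcal{A}\rho=2\sigma^-\rho\sigma^+-\{\sigma^+\sigma^-,\rho\},\\
\mathcal{D}\rho=Z\rho Z-\rho,\qquad \mathcal{H}\rho=-i[Z,\rho],
\end{gather*}
where $\sigma^+\sigma^-=(1+Z)/2$. After $T$ steps the circuit is undone, with independent copies $\cL'_t$ of the noise. The resulting channel is
\begin{equation}\label{echo}
\Lambda=\cV_1^{-1}e^{\eps\cL'_1}\cdots\cV_T^{-1}e^{\eps\cL'_T}\,
e^{\eps\cL_T}\cV_T\cdots e^{\eps\cL_1}\cV_1 .
\end{equation}

All rates are independent of each other and of the gates. Each of the three types has a fixed law with bounded density and compact support, with $a,b\ge0$ and $\E\omega=0$. Let $\hat a=a+a'$ be the sum of the forward and backward rates, and similarly for $\hat b$ and $\hat\omega$. We choose units in which $\E\hat a^2=\E\hat b^2=\E\hat\omega^2=1$.

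The parameters $d,T,\eps,\kappa$ may depend on $n$. We assume throughout that, for a constant $C_0$,
\begin{equation}\label{ass}
\begin{gathered}
T\ge n^{600},\qquad \eps nT\le C_0,\\
0<\kappa\le C_0,\qquad \eps\kappa\ge e^{-C_0n}.
\end{gathered}
\end{equation}
Thus polynomial depth suffices, the total noise may be of order one, and the dephasing may be exponentially weaker than the damping. We have not tried to optimize the exponent $600$.

Besides the eigenvalue $1$ required by trace preservation, $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_D$. Their geometric mean is
\[
f=\exp\Big[-\frac{\eps N^2}{D}\sum_{t,i}(\hat a_{ti}+\kappa\hat b_{ti})\Big].
\]
White noise would place all of them at $f$. We resolve the cloud around this point by setting
\begin{equation}\label{resc}
\ell'_j=\frac{\lambda_j/f-1}{s},\qquad s=\eps\sqrt{nT},
\end{equation}
and we let $\mu_n=D^{-1}\sum_j\delta_{\ell'_j}$.

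\medskip
\noindent\textit{Purely dissipative echo.} Let $\varrho$ be the classical convolution of two semicircle laws on $[-1,1]$. The \emph{lemon law} is the Brown measure of the sum of a standard circular element and a free self-adjoint element with law $\varrho$. Its support is the closure of
\begin{equation}\label{lemon}
\Big\{z:\ \int\frac{\varrho(dx)}{|z-x|^2}>1\Big\},
\end{equation}
see Refs.~\cite{BCC}. Off the real axis the boundary is $\mathrm{Im}[z+G_\varrho(z)]=0$, where $G_\varrho$ is the Stieltjes transform of $\varrho$. This is the contour found in Ref.~\cite{DLTCZ}.

\begin{theorem}\label{T1}
Assume \eqref{ass} and $\alpha=0$. If $\kappa\to0$ and $d\to\infty$, however slowly, then $\mu_n$ converges weakly in probability to the lemon law.
\end{theorem}

No parameter is fitted, and the limit does not depend on the laws of the rates. The statement concerns a single realization of the circuit. Since $s\to0$, the numbers $s^{-1}\log(\lambda_j/f)$, which describe the effective generator $\log\Lambda$, have the same limit.

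\medskip
\noindent\textit{Random matrix model.} Consider
\begin{equation}\label{model}
\begin{gathered}
X=G+\beta S-(W\otimes1+1\otimes\overline W),\\
W=\tfrac12H_1+i\alpha H_2 .
\end{gathered}
\end{equation}
Here $G$ is a real Ginibre matrix and $S$ a GOE matrix, both of order $N^2$, while $H_1,H_2$ are GUE matrices of order $N$. All four are independent, and their mean squared singular values tend to one. For $\beta=0$ this is the model of Ref.~\cite{DLTCZ}, up to the immaterial choice of GUE or GOE for $H_1$.

As $N\to\infty$, the singular value distribution of $X-z$ converges to a law $\nu_z$. The Brown measure of the limiting operator is
\begin{equation}\label{brown}
\begin{gathered}
\mu_{\alpha,\beta}=\frac1{2\pi}\nabla^2u,\\
u(z)=\int\log y\;\nu_z(dy).
\end{gathered}
\end{equation}
In particular, $\mu_{0,0}$ is the lemon law.

To first order in $\eps$, the echo is a sum of single-qubit generators, each seen in the frame of the preceding circuit. These frames decorrelate, so the sum obeys a central limit theorem (compare Ref.~\cite{LOY} for tensor products of free variables). Amplitude damping has exactly the proportions of the lemon. Its jump term has unit variance and, because $(\sigma^-)^2=0$, it produces the Ginibre matrix. Its anticommutator term contains $Z/2$ and produces $H_1/2$.

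This argument determines only singular values. To reach the eigenvalues we must bound $|\det(\Lambda/f-1-sz)|$ from below, and here the echo structure is essential.

Give the dephasing rates opposite imaginary values on the way forward and on the way back. The noise then acts unitarily on the space of operators, and it cancels between the two passes. A weak dephasing event placed between the passes is thereby conjugated by a unitary that entangles the two sides of the density matrix. We show that such an event lifts a fixed fraction of the small singular values of any given matrix, on average, however few of them there are. After $O(n)$ rounds none is left. Finally, the determinant is holomorphic in the rates, and this carries the bound back to typical physical rates.

Lifting singular values in rounds and then using analyticity is a strategy of Sj\"ostrand \cite{Sj}, developed for randomly perturbed differential operators. The new ingredient is a perturbation that works in dimension $4^n$ with polynomially many local parameters.

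\medskip
\noindent\textit{General case.} Let $\pi_l$ be the mean total weight of single-site Pauli operators in the expansion of a single-site Pauli operator after $l$ layers, on the infinite chain. These numbers are explicit, and $\sum_{l\ge1}\pi_l=32/45$.

\begin{theorem}\label{T2}
Assume \eqref{ass}. Let $\alpha\ge0$ be fixed, let $\kappa\to\kappa_\infty$, and let $d$ be constant or tend to infinity. Then $\mu_n$ converges weakly in probability to $\mu_{\alpha,\beta}$, where
\begin{equation}\label{beta}
\begin{gathered}
\beta^2=\kappa_\infty^2+\frac23\,g^2\sum_{t\ge1}\pi_{td},\\
g=\E\hat a+\kappa_\infty\E\hat b .
\end{gathered}
\end{equation}
The sum is read as zero if $d\to\infty$.
\end{theorem}

Theorem \ref{T1} is the case $\alpha=\beta=0$. With detuning, $\kappa\to0$ and $d\to\infty$, we obtain the family of Refs.~\cite{DLTCZ,Beyond}, with $\alpha$ as the weight of the Hamiltonian.

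The theorem also covers noise after \emph{every} layer, $d=1$. In that case
\[
\beta^2=\kappa_\infty^2+\tfrac{64}{135}\,g^2 .
\]
Locality therefore survives in the limit law through one number, which measures how often an operator returns to weight one. For $\alpha=0$ the support is given by Eq.~\eqref{lemon}, with $\varrho$ replaced by its free convolution with a semicircle law of variance $\beta^2$.

\medskip
\noindent\textit{Conclusions.} The spectral law of random Lindblad operators does not require a random global environment. It describes the leading correction to white noise in a chaotic echo with weak single-qubit noise, already at polynomial depth.

Our theorems concern the global eigenvalue distribution. They do not exclude a vanishing fraction of outliers, and they say nothing about level spacings. The proof uses the backward pass, the randomness of the rates and a nonzero dephasing. It remains open to remove these ingredients, to treat time-periodic circuits, and to find the true depth at which the lemon forms.

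\begin{widetext}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplemental Material}

\subsection{Conventions}

Let $\hh$ be the real $D$-dimensional space of traceless Hermitian matrices. It is invariant under $\Lambda$, $\cL_t$ and $\cV_t$. Unless stated otherwise, superoperators are compressed to $\hh$ and regarded as matrices acting on $\mathbb C^D$. We write $\tr=N^{-1}\Tr$ on $\mathbb C^N$ and $\tau=D^{-1}\Tr$ on $\mathbb C^D$. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and $|X|_p=D^{-1/p}\|X\|_p$.

Fix $z\in\mathbb C$ and take $n$ large. Positive constants $C,c$ may depend on $z$, $\alpha$, $C_0$ and the laws of the rates. By Eq.~\eqref{ass}, both $T$ and $1/\eps$ are at most $e^{O(n)}$, and $s\le1$.

Put $\cU_t=\cV_t\cdots\cV_1$ and $B_t=\cU_t^{-1}[\cL_t-\tau(\cL_t)]\,\cU_t$, and define $B'_t$ in the same way from $\cL'_t$. Then $\|B_t\|,\|B_t'\|\le Cn$. The $\ell'_j$ are the eigenvalues of
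\begin{equation}\label{M}
M=s^{-1}\big(e^{\eps B'_1}\cdots e^{\eps B'_T}e^{\eps B_T}\cdots e^{\eps B_1}-1\big).
\end{equation}
We reserve the last $m=n^6$ steps for the determinant bound. Put $T_0=T-m$, and let $M_0$ be the matrix \eqref{M} with all rates at times $t>T_0$ set to zero.

We use the spectral gap of brickwork circuits (Ref.~\cite{BHH}, and Theorem 2 of Ref.~\cite{Haf}). There is $\vartheta<1$, independent of $n$, such that a product $V$ of $l$ consecutive layers satisfies
\begin{equation}\label{design}
\big\|\E\,V^{\otimes k}\otimes\overline V^{\otimes k}-\E_{\rm Haar}\,U^{\otimes k}\otimes\overline U^{\otimes k}\big\|\le\vartheta^{\lfloor l/2\rfloor},\qquad k\le16 .
\end{equation}
Put $L_0=n^3$. After $L_0$ steps the right side is $O(e^{-cn^3})$. We call errors of this size \emph{negligible}. They stay negligible after multiplication by $e^{O(n^2)}$.

\subsection{Local noise in a Haar-random frame}

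For a traceless complex matrix $w$, let $\cW(w)\rho=w\rho+\rho w^\dagger$. Its compression to $\hh$ is traceless and satisfies
\begin{equation}\label{Wn}
\|\cW(w)\|_2^2=2N\|w\|_2^2\,[1+O(N^{-2})],\qquad\|\cW(w)\|\le2\|w\|_2 .
\end{equation}
The standard decomposition of the square of the adjoint representation of $U(N)$ gives the orthogonal sum
\begin{equation}\label{dec}
\mathrm{End}(\hh)=\mathbb R1\oplus\mathsf W\oplus\mathsf R_+\oplus\mathsf R_-\oplus\mathsf R_0 .
\end{equation}
Here $\mathsf W=\{\cW(w)\}$ consists of two copies of $\hh$. The spaces $\mathsf R_+$ and $\mathsf R_-$ consist of symmetric matrices and have highest weights $(2,0,\dots,0,-2)$ and $(1,1,0,\dots,0,-1,-1)$. The space $\mathsf R_0$ consists of antisymmetric matrices and is the real form of the sum of $(2,0,\dots,0,-1,-1)$ and its dual.

The three spaces $\mathsf R_+,\mathsf R_-,\mathsf R_0$ are irreducible over $\mathbb R$, and inequivalent to each other and to $\hh$. Their dimensions are $D^2/4$, $D^2/4$ and $D^2/2$, up to factors $1+O(1/N)$.

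Let $\cU$ be conjugation by a Haar unitary. By Schur's lemma, $\cU^{-1}Y\cU$ has mean $\tau(Y)1$. Its components in the last four summands of \eqref{dec} are uncorrelated, and those in $\mathsf R_\pm$ and $\mathsf R_0$ are isotropic. Its $\mathsf W$ component, viewed in $\hh\oplus i\hh$, has covariance equal to a $2\times2$ matrix tensored with the identity.

\begin{lemma}\label{Ljump}
Let $\Phi\rho=\sum_kA_k\rho A'_k$ preserve Hermiticity, where the $A_k,A'_k$ are traceless and $\sum_k\|A_k\|\|A'_k\|\le\Theta$. Then the component of $\Phi$ in $\mathbb R1\oplus\mathsf W$ has $\|\cdot\|_2$ norm at most $C\Theta$. Its components $\Phi_\pm$ in $\mathsf R_\pm$ satisfy $\|\Phi_+\|_2^2-\|\Phi_-\|_2^2=O(N\Theta^2)$.
\end{lemma}

\begin{proof}
Before compression, $\Phi$ is orthogonal to the identity and to every $\cW(w)$. Compression removes one row and one column, so it changes $\Phi$ by at most $2\Theta$ in $\|\cdot\|_2$. Together with \eqref{Wn} this gives the first claim. It also shows that the whole component of the uncompressed $\Phi$ in trivial and adjoint representations has norm $O(\Theta)$.

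Identify $\Phi$, isometrically and equivariantly, with the operator $\hat\Phi=\sum_kA_k\otimes A'_k$ on $\mathbb C^N\otimes\mathbb C^N$. Let $P_\pm$ project onto symmetric and antisymmetric tensors. The operators on the range of $P_\pm$ form the sum of the complexified $\mathsf R_\pm$, one adjoint representation and one trivial representation. Hence $\|\Phi_\pm\|_2^2=\|P_\pm\hat\Phi P_\pm\|_2^2+O(\Theta^2)$. With the flip $\mathbb F=P_+-P_-$,
\[
\|P_+\hat\Phi P_+\|_2^2-\|P_-\hat\Phi P_-\|_2^2=\tfrac12\Tr\big[(\hat\Phi^\dagger\hat\Phi+\hat\Phi\hat\Phi^\dagger)\mathbb F\big].
\]
This is $O(N\Theta^2)$, because $|\Tr(A\otimes A')\mathbb F|=|\Tr AA'|\le N\|A\|\|A'\|$.
\end{proof}

Let $\cZ\rho=Z_1\rho Z_1$ and $\cP=\cU^{-1}\cZ\cU$, with $\cU$ Haar distributed. Then $\cP$ is a real symmetric involution, and $\tau(\cP)=-1/D$.

\begin{lemma}\label{Lcov}
For every complex $D\times D$ matrix $K$ and all unit vectors $x,y\in\mathbb C^D$,
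\begin{equation}\label{cov}
\E|\Tr K\cP|^2\le\frac3D\|K\|_2^2,\qquad \E|y^\dagger\cP x|^2\ge\frac1{2D}.
\end{equation}
\end{lemma}

\begin{proof}
The unitaries that commute or anticommute with $Z_1$ fix $\cZ$. They act irreducibly on $\mathbb C^N$, so they fix no nonzero traceless $w$. Hence $\cZ$ has no $\mathsf W$ component. It has no $\mathsf R_0$ component either, since it is symmetric.

Lemma \ref{Ljump} now gives $\|\cZ_\pm\|_2^2=(1+o(1))D/2$, and therefore
\[
\E|\Tr K\cP|^2=\frac{|\Tr K|^2}{D^2}+\frac{2+o(1)}D\big(\|K_+\|_2^2+\|K_-\|_2^2\big).
\]
This proves the upper bound. For $K=xy^\dagger$, the symmetric part of $K$ has squared norm at least $1/2$. By \eqref{Wn}, the component of $K$ in the complexification of $\mathbb R1\oplus\mathsf W$ has squared norm $O(1/N)$. This proves the lower bound.
\end{proof}

\subsection{Derivation of the random matrix model}

For $0<\eta\le1$ define
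\[
\varphi_\eta(X)=\tau\big[\eta^2\big(\eta^2+(X-z)^\dagger(X-z)\big)^{-1}\big]\in[0,1].
\]
This is $\eta$ times the imaginary part of the normalized resolvent trace of the Hermitization of $X-z$ at $i\eta$. The resolvent identity gives
\begin{equation}\label{der}
|\varphi_\eta(X)-\varphi_\eta(X')|\le\frac{|X-X'|_1}{\eta},\qquad
|\partial_\Delta^k\varphi_\eta|\le k!\,\frac{\|\Delta\|^k}{\eta^k}.
\end{equation}

\begin{proposition}\label{Pmodel}
There are $\beta_n\to\beta$ with the following property. Let $X_n=G+\beta_nS-\cW(H_1/2+i\alpha H_2)$ be the model \eqref{model} on $\hh$, with $G,S$ of order $D$ and with traceless $H_1,H_2$. Then
\[
\big|\E\varphi_\eta(M_0)^p-\E\varphi_\eta(X_n)^p\big|\le Cn^{-52}\eta^{-3},\qquad p=1,2,\quad 0<\eta\le1 .
\]
Moreover, $\E|M_0|_1\le C$.
\end{proposition}

\begin{proof}
\textit{Step 1: linearization.} By \eqref{design}, the conditional mean of $B_t$ given all times up to $t-L_0$ is negligible. Suppose that matrices $K_t$, of norm at most $C$, depend only on times up to $t-L_0$. For any deterministic set $I$ of times, expanding the square gives
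\begin{equation}\label{orth}
\E\Big|\sum_{t\in I}B_tK_t\Big|_2^2\le Cn^2L_0\sum_{t\in I}\E|K_t|_2^2+\text{negligible}.
\end{equation}
The same holds with $B_t'$ in place of $B_t$, and with the factors in the opposite order.

Let $\Pi_t=e^{\eps B_t}\cdots e^{\eps B_1}$, with $\Pi_t=1$ for $t\le0$. Since $\eps nT\le C_0$, we have $\|\Pi_t^{\pm1}\|\le C$. Telescoping gives, in operator norm,
\[
\Pi_t-1=\eps\sum_{t'\le t}B_{t'}\Pi_{t'-L_0}+O(\eps^2n^2L_0T).
\]
By \eqref{orth}, $\E|\Pi_t-1|_2^2\le C\eps^2n^2L_0T$. Apply \eqref{orth} again with $K_t=\Pi_{t-L_0}-1$. It shows that $\Pi_{T_0}-1-\eps\sum_{t\le T_0}B_t$ has root mean square $|\cdot|_2$ norm $O(\eps^2n^2L_0T)$.

The backward product $\Pi'_{T_0}$ obeys the same bounds. The cross term $(\Pi'_{T_0}-1)(\Pi_{T_0}-1)$ is bounded in $|\cdot|_1$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{lin}
\E\Big|M_0-\frac1{\sqrt{nT}}\sum_{t\le T_0}(B_t+B'_t)\Big|_1\le\frac{C\eps^2n^2L_0T}{s}\le n^{-200}.
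\end{equation}

\textit{Step 2: blocks.} Put $L=n^{112}$. Divide the times up to $T_0$ into $J=\lfloor T_0/(L_0+L)\rfloor$ periods and a remainder. Each period is a gap of $L_0$ steps followed by a block of $L$ steps.

At most $TL_0/L+2L$ times lie outside the blocks. By \eqref{orth}, they contribute $O(n^{-105})$ in mean square to the normalized sum in \eqref{lin}. Replacing the normalization $nT$ by $nJL$ has a smaller effect. So, with an error $O(n^{-52})$ in $\E|\cdot|_1$, we may replace $M_0$ by
\begin{equation}\label{blocks}
J^{-1/2}\sum_{j=1}^J\cU_{(j)}^{-1}\cY_j\,\cU_{(j)} .
\end{equation}
Here $\cU_{(j)}$ is the evolution up to the start of block $j$. The matrix $\cY_j$ is $(nL)^{-1/2}$ times the sum of the centered generators of that block, in frames relative to its start. The $\cY_j$ are independent and identically distributed, traceless, and of norm at most $C\sqrt{nL}$.

\textit{Step 3: covariance of a block.} Up to a multiple of the identity, $\sqrt{nL}\,\cY_1=\Phi-\cW(w_1+i\alpha w_2)$. The terms $\Phi$, $w_1$ and $w_2$ are the sums over the block, in the appropriate frames, of
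\[
2\hat a\,\sigma^-(\cdot)\sigma^++\kappa\hat b\,Z(\cdot)Z,\qquad \hat aZ/2,\qquad\hat\omega Z,
\]
respectively. Lemma \ref{Ljump} applies to $\Phi$ with $\Theta=CnL$.

Terms at different sites and equal times are orthogonal. For terms at different times, the law of the circuit between them is invariant under single-qubit unitaries at both ends. We may therefore average each of the two terms over such unitaries and over its rates. This sends $Z$ to zero. It sends the jump term to the self-adjoint map $(g_n/3)\sum_{P=X,Y,Z}P(\cdot)P$, where $g_n=\E\hat a+\kappa\E\hat b$.

It follows that
\[
\E\,\tr\, w_1^2=nL/4,\qquad \E\,\tr\, w_2^2=nL,\qquad \E\,\tr\, w_1w_2=0 .
\]
The normalized Hilbert--Schmidt product of the maps $A(\cdot)A^\dagger$ and $A'(\cdot)A'^\dagger$ is $|\tr A^\dagger A'|^2$. Before compression we thus have
\begin{equation}\label{var}
\frac{\E\Tr\,\Phi^\dagger\Phi}{N^2nL}=1+\beta_n^2,\qquad
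\frac{\E\Tr\,\Phi^2}{N^2nL}=\beta_n^2,\qquad
\beta_n^2=\kappa^2+\frac23g_n^2\sum_{t=1}^{L-1}\Big(1-\frac tL\Big)\pi^{(n)}_{td}.
\end{equation}
Here $\pi_l^{(n)}=(3n)^{-1}\sum_{P,P'}\E|\tr\,PV^\dagger P'V|^2$, where $V$ has $l$ layers and $P,P'$ run over the $3n$ single-site Pauli operators.

The map $\sum_PP(\cdot)P$ has normalized squared norm $3n$, and the Haar value of $\pi_l^{(n)}$ is $3n/D$. So \eqref{design} gives $\pi_l^{(n)}\le\vartheta^{\lfloor l/2\rfloor}+3n/D$. For fixed $l$ and large $n$, the light cone gives $\pi_l^{(n)}=\pi_l$. Dominated convergence yields $\beta_n\to\beta$.

Let $\Gamma$ be the centered Gaussian matrix with the covariance of $\cU^{-1}\cY_1\cU$, where $\cU$ is an independent Haar frame. Its components in \eqref{dec} are independent. By \eqref{var} and Lemma \ref{Ljump}, its isotropic components in $\mathsf R_+,\mathsf R_-,\mathsf R_0$ have mean squares
\[
\tfrac14+\tfrac12\beta_n^2,\qquad\tfrac14+\tfrac12\beta_n^2,\qquad\tfrac12
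\]
in $|\cdot|_2$, with errors $O(N^{-1/2})$. With the same accuracy, these are the values for $G+\beta_nS$, whose remaining components have mean square $O(1/D)$. Also with this accuracy, the $2\times2$ covariance of the $\mathsf W$ component of $\Gamma$ is that of $\cW(H_1/2+i\alpha H_2)$.

Coupling the components one by one gives $\E|\Gamma-X_n|_2^2\le CN^{-1/2}$. We also have $\E\|\Gamma\|^3\le C$. Indeed, each $\mathsf R$ component is a bounded multiple of an orthogonal projection of a Ginibre matrix, to which Jensen's inequality applies. The $\mathsf W$ component is built from GUE matrices of bounded variance.

\textit{Step 4: replacement.} We use Lindeberg's method \cite{Chat}. Replace the summands in \eqref{blocks} by independent copies of $\Gamma$, beginning with the last. Conditionally on the earlier periods, the first two moments of a summand agree with those of $\Gamma$ up to negligible errors. This follows from \eqref{design} applied to the gap before the block.

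Taylor's formula and \eqref{der} bound the total change in $\E\varphi_\eta^p$ by
\[
C(nL)^{3/2}J^{-1/2}\eta^{-3}\le Cn^{-70}\eta^{-3},
\]
because $J\ge n^{487}$. The resulting Gaussian sum has the law of $\Gamma$. This proves the first assertion. The same moment comparison shows that \eqref{blocks} has bounded mean square in $|\cdot|_2$, which proves the second.
\end{proof}

From now on put $A=M_0-z$ and $\eta_*=n^{-26}$. Let $\nu_n$ be the empirical distribution of the singular values $y_1,\dots,y_D$ of $A$.

\begin{corollary}\label{Csv}
For $y\ge n^{-13}$ we have $\E\nu_n([0,y])\le Cy$. Moreover, $\int\log(y+\eta_*)\,\nu_n(dy)\to u(z)$ in probability.
\end{corollary}

\begin{proof}
We first show that $\E\varphi_\eta(X_n)\le2\eta+2/D$, using the negative second moment identity \cite{TV}. Condition on everything except $G$. Delete $k=\lceil\eta D\rceil+1$ columns from $X_n-z$; the bound is trivial if $k\ge D$.

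The distance of a remaining column from the span of the other remaining ones is $D^{-1/2}\|\Pi(\xi+\xi_0)\|$. Here $\xi$ is a standard real Gaussian vector, $\xi_0$ is fixed, and $\Pi$ is a complex orthogonal projection of rank at least $k+1$, independent of $\xi$. The eigenvalues of $\mathrm{Re}\,\Pi$ lie in $[0,1]$ and sum to at least $k+1$. Therefore
\[
\E e^{-t\|\Pi(\xi+\xi_0)\|^2}\le\det(1+2t\,\mathrm{Re}\,\Pi)^{-1/2}\le(1+2t)^{-(k+1)/2}.
\]
Integrating over $t>0$ bounds the mean inverse squared distance by $D/(k-1)$. The sum of the inverse squared distances equals the sum of the inverse squared singular values of the reduced matrix. Interlacing now gives $D\,\E\varphi_\eta(X_n)\le k+\eta^2D^2/(k-1)$, as required.

Since $\nu_n([0,y])\le2\varphi_y(M_0)$, Proposition \ref{Pmodel} gives the first claim.

The matrices $G$ and $S$ are asymptotically free from each other and from the independent tensor term \cite{CS}. So $\varphi_\eta(X_n)$ converges in probability to $\int\eta^2(\eta^2+y^2)^{-1}\nu_z(dy)$. Proposition \ref{Pmodel}, with $p=1,2$, transfers this to $M_0$ for every $\eta\in(0,1]$. Hence $\nu_n\to\nu_z$ weakly in probability, and $\nu_z([0,y])\le Cy$.

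For small fixed $y_0$, the interval $[0,y_0]$ contributes at most $Cy_0\log(1/y_0)+Cn^{-13}\log n$ in mean absolute value to the logarithmic integral. Large values of $y$ are controlled by $\E|M_0|_1\le C$. The second claim follows.
\end{proof}

\subsection{Lifting the small singular values}

\subsubsection{A fourth moment estimate}

Let $\cP_0,\cP_1,\dots$ be independent copies of $\cP$, and let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs. Define the unitary matrices
\begin{equation}\label{Q}
Q_0=\cP_0,\qquad Q_j=e^{-i\varsigma_j\theta\cP_j}\,Q_{j-1}\,e^{i\varsigma_j\theta\cP_j}.
\end{equation}

\begin{lemma}\label{Lfour}
There are an absolute constant $\theta\in(0,1)$ and an integer $k=O(n)$ such that, for all $1\le r\le D$ and all isometries $p,q:\mathbb C^r\to\mathbb C^D$,
\[
\E\|q^\dagger Q_kp\|_2^2\ge\frac{r^2}{2D},\qquad\E\|q^\dagger Q_kp\|_4^4\le\frac{Cr^3}{D^2}.
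\]
\end{lemma}

\begin{proof}
Conditionally on everything except $\cP_0$, the matrix $Q_j$ is a fixed unitary conjugate of $\cP_0$. So \eqref{cov} holds for every $Q_j$, and the lower bound follows. Applied entry by entry, \eqref{cov} also gives
\begin{equation}\label{KK}
\E\|K\cP K'\|_2^2\le\frac3D\|K\|_2^2\|K'\|_2^2
\end{equation}
for rectangular matrices $K,K'$, and the same with $Q_j$ in place of $\cP$.

Fix $r$ and put $\psi_j=\sup_{p,q}\E\|q^\dagger Q_jp\|_4^4$, so that $\psi_0\le D$. Abbreviate $Q=Q_{j-1}$, $\cP=\cP_j$, $\psi=\psi_{j-1}$ and $v=\sin\theta$, and set
\[
Y=q^\dagger Qp,\qquad Y_1=q^\dagger\cP Qp,\qquad Y_2=q^\dagger Q\cP p,\qquad Y_3=q^\dagger\cP Q\cP p .
\]
Each of these has $\E\|\cdot\|_4^4\le\psi$, since $\cP p$ and $\cP q$ are isometries independent of $Q$. Because $\cP^2=1$,
\[
q^\dagger Q_jp=Y+v^2(Y_3-Y)+\varsigma_j\,v\cos\theta\,\Delta,\qquad\Delta=i(Y_2-Y_1).
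\]
Expand the fourth power of the Schatten norm. Averaging over $\varsigma_j$ removes the terms odd in $\Delta$, and H\"older's inequality bounds the terms of order $v^4$ and higher. Using $|\Tr(Y^\dagger\Delta)^2|\le\|Y^\dagger\Delta\|_2^2$, we get
\begin{equation}\label{exp}
\E\|q^\dagger Q_jp\|_4^4\le(1-4v^2)\E\|Y\|_4^4+4v^2\big|\E\Tr(YY^\dagger Y)^\dagger Y_3\big|
+4v^2\,\E\big(\|Y^\dagger\Delta\|_2^2+\|\Delta Y^\dagger\|_2^2\big)+Cv^4\psi .
\end{equation}

Consider the third term. By \eqref{KK}, the average over $\cP$ of $\|Y^\dagger Y_i\|_2^2$ and of $\|Y_iY^\dagger\|_2^2$ is at most $3r\|Y\|_2^2/D$, for $i=1,2$. Also $\E\|Y\|_2^2\le3r^2/D$. So this term is at most $Cv^2r^3/D^2$.

For the second term, put $\Psi(K)=\E\,\cP K\cP$. Let $x,y$ be unit vectors and let $\cP'$ be an independent copy of $\cP$. By \eqref{cov} and the Cauchy--Schwarz inequality,
\[
\|\Psi(xy^\dagger)\|_2^2=\E\,\langle\cP'x,\cP x\rangle\langle\cP y,\cP'y\rangle\le3/D .
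\]
Since $y^\dagger\Psi(Q)x=\Tr[\Psi(xy^\dagger)Q]$, the bound \eqref{cov} for $Q$ gives $\E\|q^\dagger\Psi(Q)p\|_2^2\le9r^2/D^2$. The matrix $q^\dagger\Psi(Q)p$ is the average of $Y_3$ over $\cP$. Moreover $\|YY^\dagger Y\|_2^2\le\|Y\|_4^4$, because $\|Y\|\le1$. So the second term is at most
\[
12v^2\psi^{1/2}r/D\le v^2\psi+36v^2r^2/D^2 .
\]

Choose $\theta$ small enough. Taking the supremum over $p,q$ in \eqref{exp} gives
\[
\psi_j\le(1-2v^2)\psi_{j-1}+Cv^2r^3/D^2 .
\]
After $k=O(n)$ iterations the initial value contributes at most $D^{-2}$.
\end{proof}

We need this estimate for frames produced by the circuit. Take $\cP_j=\cU_{t_j}^{-1}\cZ\cU_{t_j}$ with $t_j=t_*+(k+1-j)L_0$ for $0\le j\le k$, and condition on all times up to $t_*$.

The two quantities in Lemma \ref{Lfour} are polynomials in the entries of the $k+1$ unitaries and their conjugates. In each unitary, every monomial has bidegree $(l,l)$ with $l\le16$. The absolute values of the coefficients sum to at most $e^{O(n^2)}$. By \eqref{design} we may replace the frames by independent Haar frames, beginning with the latest, at a negligible cost.

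Thus a uniformly chosen singular value $\sigma$ of $q^\dagger Q_kp$ satisfies $\E\sigma^2\ge r/(3D)$ and $\E\sigma^4\le Cr^2/D^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\E\,\#\big\{\text{singular values of }q^\dagger Q_kp\text{ that are at least }(6D)^{-1/2}\big\}\ge cr .
\end{equation}
This holds for all $p,q$ determined by the times up to $t_*$.

\subsubsection{An echo with imaginary dephasing}

Condition on all gates and rates up to time $T_0$. Let $x\in\mathbb C^{m'}$, with $m'=6nm$, list the rates at the later times, which we now allow to be complex. Define $M(x)$ by \eqref{M}. It is entire in $x$, and
\begin{equation}\label{Mx}
M(x)-z=A+s^{-1}F'[\cE(x)-1]F,\qquad
\cE(x)=e^{\eps B'_{T_0+1}}\cdots e^{\eps B'_T}e^{\eps B_T}\cdots e^{\eps B_{T_0+1}} .
\end{equation}
The matrices $F=\Pi_{T_0}$ and $F'=\Pi'_{T_0}$, and their inverses, have norm at most $C$.

\begin{proposition}\label{Plift}
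With probability at least $1-1/D$ over the gates after time $T_0$, there are real vectors $x^{(1)},x^{(2)}$ with $\|x^{(1)}\|_\infty\le(\eps\kappa)^{-1}$ and $\|x^{(2)}\|_\infty\le1/2$ such that:
\begin{enumerate}
\item[(i)] $\|M(\zeta x^{(1)}+x^{(2)})-M_0\|\le\eta_*$ for all complex $\zeta$ with $|\zeta|\le2$;
\item[(ii)] every singular value of $M(ix^{(1)}+x^{(2)})-z$ is at least $e^{-2n^3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{The choice of rates.} We use $j_*=C_1n$ consecutive rounds, numbered $j=0,\dots,j_*-1$, where the constant $C_1$ is fixed below. Each round lasts $(k+1)L_0$ steps, so the rounds occupy $O(n^5)\le m$ steps in all. Mark every $L_0$-th step.

All rates are zero except the dephasing rates of qubit $1$ at marked times. At the first $k$ marked times of each round we set
\[
\eps\kappa b=\zeta\varsigma\theta,\qquad\eps\kappa b'=-\zeta\varsigma\theta,
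\]
with independent auxiliary signs $\varsigma$. These entries form $\zeta x^{(1)}$. At the last marked time of round $j$ we set $b=0$ and $\eps\kappa b'=h_j$, where
\[
h_j=\pm s\gamma_j,\qquad\gamma_j=\eta_jD^{-2},\qquad\eta_j=e^{-n^3}D^{-3j}.
\]
These entries form $x^{(2)}$. The signs of the $h_j$ are chosen below. The bounds on $x^{(1)}$ and $x^{(2)}$ hold by \eqref{ass}.

The centered dephasing generator is $\cZ+1/D$. Let $R_j$ be the forward product over the rounds before $j$, and let $\cE_j$ be the value of $\cE$ when only those rounds are switched on. The forward and backward factors at the first $k$ marked times of a round are mutually inverse. Therefore
\begin{equation}\label{rec}
\cE_0=1,\qquad\cE_{j+1}=\cE_j\exp\big[h_j\big(R_{j+1}^{-1}\cP_0^{(j)}R_{j+1}+1/D\big)\big],
\end{equation}
where $\cP_0^{(j)}$ is $\cZ$ in the frame of the last marked time of round $j$.

For $|\zeta|\le2$, each $R_j$ is a product of $O(n^2)$ factors that are bounded together with their inverses. Hence $\|\cE_j-1\|\le s\,e^{O(n^2)-n^3}$. This proves (i), for any choice of signs.

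\textit{One round.} Now take $\zeta=i$. Then $R_j$ is unitary and
\[
R_{j+1}^{-1}\cP_0^{(j)}R_{j+1}=R_j^{-1}Q^{(j)}R_j,
\]
where $Q^{(j)}$ is the matrix $Q_k$ of \eqref{Q} built from the frames of round $j$. Put $A_j=A+s^{-1}F'(\cE_j-1)F$. By \eqref{rec}, in operator norm,
\begin{equation}\label{Aj}
A_{j+1}=A_j\pm\gamma_jF'R_j^{-1}Q^{(j)}R_jF+O(\gamma_j/D).
\end{equation}

Let $r_j$ be the number of singular values of $A_j$ below $\eta_j$. Let the columns of $p$ and $q$ be the corresponding right and left singular vectors. Orthonormalizing $R_jFp$ and $R_jF'^\dagger q$ gives
\[
Y:=q^\dagger F'R_j^{-1}Q^{(j)}R_jFp=K'\,(\tilde q^\dagger Q^{(j)}\tilde p)\,K .
\]
Here the isometries $\tilde p,\tilde q$ are determined before round $j$, and $K,K'$ have inverses of norm at most $C$. By \eqref{PZ}, the number $r'$ of singular values of $Y$ that are at least $cD^{-1/2}$ has conditional mean at least $cr_j$.

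Write $A_{j+1}$ in block form, using the singular vectors of $A_j$. The block belonging to the large singular values of $A_j$ has least singular value at least $\eta_j/2$. The off-diagonal blocks are $O(\gamma_j)$. The large block can thus be eliminated by triangular matrices of the form $1+O(D^{-2})$. Since $\gamma_j^2/\eta_j=\gamma_jD^{-2}$, the Schur complements for the two signs in \eqref{Aj} are
\[
\Sigma_\pm=q^\dagger A_jp\pm\gamma_jY+O(\gamma_j/D).
\]
Their difference has $r'$ singular values that are at least $c\gamma_jD^{-1/2}$. By Weyl's inequalities, one of $\Sigma_+,\Sigma_-$ has at least $r'/2$ singular values that are at least half as large. We choose that sign for $h_j$. As $\eta_{j+1}=\gamma_j/D$, we obtain
\[
r_{j+1}\le r_j-r'/2 .
\]
If $r_j=0$, either sign gives $r_{j+1}=0$.

\textit{Iteration.} We have shown that $\E r_{j+1}\le(1-c)\E r_j$. For $C_1$ large enough, $\E r_{j_*}\le(1-c)^{j_*}D\le1/D$. So $r_{j_*}=0$ with probability at least $1-1/D$. Since $\eta_{j_*}\ge e^{-2n^3}$, this proves (ii). The existence of $x^{(1)},x^{(2)}$ is an event that depends only on the gates, so the auxiliary signs can be discarded.
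\end{proof}

\subsection{Return to physical rates and proof of Theorem \ref{T2}}

We use Cartan's estimate in the following standard form (Ref.~\cite{Levin}, Lecture 11). Suppose that $\chi$ is holomorphic with $|\chi|\le1$ on $|\zeta|<2$, and that $|\chi(\zeta_0)|\ge e^{-\delta_0}$ for some $|\zeta_0|\le1$ and $\delta_0>0$. Then, with absolute constants,
\begin{equation}\label{cartan}
\mathrm{Leb}\{\zeta\in[0,1]:\ |\chi(\zeta)|<e^{-t}\}\le Ce^{-ct/\delta_0},\qquad t>0 .
\end{equation}

Work on the event of Proposition \ref{Plift}. The actual rates after time $T_0$ are independent of this event and of everything on which we have conditioned. Consider the entire function
\[
\chi(x)=\frac{\det[M(x)-z]}{\prod_{i=1}^D(y_i+\eta_*)} .
\]
By Weyl's inequalities, $|\chi(x)|\le1$ whenever $\|M(x)-M_0\|\le\eta_*$.

At $x^*=ix^{(1)}+x^{(2)}$, the $i$-th singular value of $M(x^*)-z$ is at least $\max(y_i-\eta_*,e^{-2n^3})$. Use the first bound when $y_i>\sqrt{\eta_*}$, and the second otherwise. This gives
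\begin{equation}\label{deficit}
\log|\chi(x^*)|\ge-D\delta,\qquad\delta=3\sqrt{\eta_*}+2n^3\nu_n([0,\sqrt{\eta_*}]).
\end{equation}
By Corollary \ref{Csv}, $\E\delta\le Cn^{-10}$.

\textit{From imaginary rates to one real point.} By part (i) of Proposition \ref{Plift}, Eq.~\eqref{cartan} applies to $\zeta\mapsto\chi(\zeta x^{(1)}+x^{(2)})$, with $\zeta_0=i$ and $\delta_0=D\delta$. Take $t=C_2nD\delta$ with $C_2$ large. Since $\eps\kappa\ge e^{-C_0n}$, the exceptional set cannot cover the interval $[0,\eps\kappa/2]$. Hence there is a real vector $x^0$ with
\[
\|x^0\|_\infty\le1,\qquad\log|\chi(x^0)|\ge-C_2nD\delta .
\]

\textit{From one real point to typical rates.} Fix $C_3\ge2$ such that all rates lie in $[-C_3,C_3]$, and let $\Omega=[-C_3,C_3]^{m'}$. For complex $x$ with $\|x\|_\infty\le5C_3$, Eq.~\eqref{Mx} gives
\[
\|M(x)-M_0\|\le C\eps nm/s=Cm\sqrt{n/T}\le\eta_* .
\]
So for each $x'\in\partial\Omega$, Eq.~\eqref{cartan} applies to $\zeta\mapsto\chi(x^0+\zeta(x'-x^0))$, with $\zeta_0=0$ and $\delta_0=C_2nD\delta$.

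A uniform point of $\Omega$ can be written as $x^0+\zeta(x'-x^0)$, where $\zeta\in[0,1]$ is independent of $x'\in\partial\Omega$ and has density $m'\zeta^{m'-1}\le m'$. The actual rates have density at most $C^{m'}$ with respect to the uniform law on $\Omega$. Therefore
\[
\mathbb P\big(\log|\chi(x)|<-t\big)\le C^{m'}\,Cm'\exp\Big(-\frac{ct}{nD\delta}\Big).
\]
Choose $t$ to be a large constant times $m'nD\delta$, and recall that $m'=6n^7$. With probability at least $1-e^{-m'}$, the actual rates satisfy
\[
-Cn^8\delta\le D^{-1}\log|\chi(x)|\le0 .
\]
Since $\E\,n^8\delta\le Cn^{-2}$, the middle term tends to zero in probability. Together with Corollary \ref{Csv}, this shows that for every $z\in\mathbb C$,
\begin{equation}\label{pot}
u_n(z):=\frac1D\log|\det(M-z)|=\int\log|z-\ell'|\,\mu_n(d\ell')\longrightarrow u(z)\quad\text{in probability.}
\end{equation}

\textit{Convergence of the eigenvalues.} The last step is Girko's argument. Put $c_n=\int\log\max(1,|\ell'|)\,\mu_n(d\ell')$. On every compact set, $u_n-c_n$ is bounded in $L^2$ by a deterministic constant.

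By \eqref{pot} and Fubini's theorem, every subsequence has a further subsequence along which, almost surely, $u_n\to u$ almost everywhere. Along it $c_n$ is bounded, since otherwise $u_n-c_n$ could not remain bounded in $L^2$. So $u_n\to u$ in $L^1_{\rm loc}$.

Taking Laplacians gives vague convergence of $\mu_n$ to $\mu_{\alpha,\beta}$. The limit is a probability measure, so the convergence is weak. This proves Theorem \ref{T2}, and with it Theorem \ref{T1}. \hfill$\square$

\subsection{The return probabilities}

After averaging over the gates, the squared Pauli coefficients of an evolving operator follow a Markov chain \cite{NVH}. A gate is active if its input is not the identity. An active gate outputs one of the $15$ nontrivial two-qubit Pauli operators, uniformly at random.

Measure the distance between the leftmost and rightmost active gates in units of two sites. At distance $0$, the output has weight one with probability $2/5$, and the distance then stays $0$. Otherwise the distance becomes $1$.

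At positive distance, each end independently moves outward by one site with probability $4/5$, and inward with probability $1/5$. The distance therefore changes by $+1$, $0$ or $-1$ with probabilities $16/25$, $8/25$ and $1/25$.

Let $\phi(\xi)$ be the generating function of the first passage time from distance $1$ to distance $0$. It is the solution of $\phi=\xi(1+4\phi)^2/25$ that vanishes at $\xi=0$. The number $\pi_l$ is $2/5$ times the probability that the distance is $0$ at layer $l$. Hence
\[
\sum_{l\ge1}\pi_l\,\xi^l=\frac{2\xi}{5-2\xi-3\xi\phi(\xi)} .
\]
At $\xi=1$ we have $\phi=1/16$, and the sum equals $32/45$. For $d=1$, Eq.~\eqref{beta} then gives $\beta^2=\kappa_\infty^2+64g^2/135$.

\end{widetext}

\begin{thebibliography}{99}
\bibitem{DLTCZ} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski, and K. \.Zyczkowski, \textsl{Universal spectra of random Lindblad operators}, Phys. Rev. Lett. \textbf{123}, 140403 (2019).
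\bibitem{Can} T. Can, arXiv:1902.01442; T. Can, V. Oganesyan, D. Orgad, and S. Gopalakrishnan, arXiv:1902.01414; L. S\'a, P. Ribeiro, and T. Prosen, arXiv:1905.02155.
\bibitem{Tarn} W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chru\'sci\'nski, and K. \.Zyczkowski, Phys. Rev. E \textbf{104}, 034118 (2021).
\bibitem{Beyond} M. Hontarenko, W. Tarnowski, S. Denisov, and K. \.Zyczkowski, \textsl{Beyond the lemon: Spectra of random Lindblad operators with a Hamiltonian component}, arXiv:2610.19261.
\bibitem{Review} L. S\'a, P. Ribeiro, and S. Denisov, \textsl{What we talk about when we talk about dissipative quantum chaos}, arXiv:2605.21628.
\bibitem{SYK} L. S\'a, P. Ribeiro, and T. Prosen, \textsl{Lindbladian dissipation of strongly-correlated quantum matter}, arXiv:2112.12109.
\bibitem{WPL} K. Wang, F. Piazza, and D. J. Luitz, Phys. Rev. Lett. \textbf{124}, 100604 (2020).
\bibitem{Moske} L. Moske, P. Ribeiro, T. Prosen, S. Denysov, K. \.Zyczkowski, and D. J. Luitz, \textsl{Random matrix perspective on probabilistic error cancellation}, arXiv:2512.01957.
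\bibitem{DHB} A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brand\~ao, \textsl{Random quantum circuits transform local noise into global white noise}, arXiv:2111.14907.
\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. \textbf{38}, 2023 (2010).
\bibitem{Sniady} P. \'Sniady, J. Funct. Anal. \textbf{193}, 291 (2002).
\bibitem{Han} Y. Han, arXiv:2606.01664 and arXiv:2611.20657.
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, and P. Zhong, arXiv:2611.12785.
\bibitem{Proctor} T. Proctor, K. Rudinger, K. Young, E. Nielsen, and R. Blume-Kohout, Nat. Phys. \textbf{18}, 75 (2022).
\bibitem{BCC} C. Bordenave, P. Caputo, and D. Chafa\"i, Commun. Pure Appl. Math. \textbf{67}, 621 (2014); C.-W. Ho and P. Zhong, J. Eur. Math. Soc. \textbf{25}, 2163 (2023).
\bibitem{LOY} C. Lancien, P. Oliveira Santos, and P. Youssef, \textsl{Central limit theorem for tensor products of free variables}, arXiv:2404.19662.
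\bibitem{Sj} J. Sj\"ostrand, \textsl{Eigenvalue distribution for non-self-adjoint operators with small multiplicative random perturbations}, Ann. Fac. Sci. Toulouse Math. \textbf{18}, 739 (2009).
\bibitem{BHH} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. \textbf{346}, 397 (2016).
\bibitem{Haf} J. Haferkamp, Quantum \textbf{6}, 795 (2022); arXiv:2203.16571.
\bibitem{Chat} S. Chatterjee, Ann. Probab. \textbf{34}, 2061 (2006).
\bibitem{CS} B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{Levin} B. Ya. Levin, \textsl{Lectures on Entire Functions} (American Mathematical Society, Providence, 1996).
\bibitem{NVH} A. Nahum, S. Vijay, and J. Haah, Phys. Rev. X \textbf{8}, 021014 (2018); C. W. von Keyserlingk, T. Rakovszky, F. Pollmann, and S. L. Sondhi, Phys. Rev. X \textbf{8}, 021013 (2018).
\end{thebibliography}

\end{document}
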